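# Proper Robust Learning, the Projection Number, and a Gap for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Every VC class can be learned when test points are perturbed by an adversary, but Montasser, Hanneke, and Srebro (2019) showed that for some classes only an *improper* learner can do it. This leaves the question of which classes need improper learners. In particular, they asked whether neural networks are among them.

We show that a class is properly robustly learnable against every adversary if and only if its VC dimension $d$ and its *projection number* $k_p$ are both finite. The latter is a Helly-type parameter introduced by Bousquet, Hanneke, Moran, and Zhivotovskiy (2020). When both are finite, a proper learner needs
$$O\!\left(\frac{d\,k_p\log k_p+\log(1/\delta)}{\varepsilon}\right)$$
examples in the realizable case. The same bound with $\varepsilon^2$ in place of $\varepsilon$ holds in the agnostic case.

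We then answer the question on networks. Every fully connected ReLU or threshold architecture with at least two inputs and at least three units in its first layer fails to be properly robustly learnable against some adversary with finite, arbitrarily small perturbation sets. Against $\ell_1$, $\ell_2$ or $\ell_\infty$ balls, the gap for such an architecture is exactly of order $\log(1/\varepsilon)$.

## 1. Introduction

In adversarially robust learning, a classifier is credited for an example $(x,y)$ only if it predicts $y$ on an entire set $\mathcal U(x)$ of perturbations of $x$. The usual approach is to minimize the empirical robust loss over a class $\mathbb C$. This is a *proper* learner, since its output belongs to $\mathbb C$. Montasser, Hanneke, and Srebro (2019) proved that every VC class is robustly learnable against every adversary by a majority vote. They also built a class of VC dimension one on which every proper learner fails.

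That class was designed for the purpose, and they left open whether such gaps occur for specific classes of neural networks, such as those given by a fixed architecture. Improper robust learnability has since been characterized (Montasser, Hanneke, and Srebro, 2022). To our knowledge, no description was known of the classes for which the theorem of 2019 holds with a proper learner.

We give such a description. Our starting point is an idea of Bousquet, Hanneke, Moran, and Zhivotovskiy (2020): under a Helly-type condition, a vote can be replaced by a member of the class that follows it wherever it is nearly unanimous, and when the condition fails, the class contains a *hollow star* that forces every proper learner to err somewhere. In ordinary PAC learning this alternative governs a logarithmic factor. We find that in robust learning it governs learnability itself.

| Setting | Sample complexity of robust learning | Source |
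|---|---|---|
| Improper, any VC class | finite | Montasser et al. (2019) |
| Proper, one class with $d=1$ | infinite | Montasser et al. (2019) |
| Proper, $k_p<\infty$, any adversary | $O\big((dk_p\log k_p+\log\frac1\delta)/\varepsilon\big)$ | Theorem 7 |
| The same, agnostic | $O\big((dk_p\log k_p+\log\frac1\delta)/\varepsilon^2\big)$ | Theorem 8 |
| Proper, any class, worst adversary | $\Omega(\log(k_p)/\varepsilon)$; infinite if $k_p=\infty$ | Theorem 10 |
| Proper, fixed architecture, worst adversary | infinite | Theorem 13 |
| Proper, fixed architecture, $\ell_1,\ell_2,\ell_\infty$ balls | order $\frac1\varepsilon\log\frac1\varepsilon$ | Theorem 13 |

*Figure 1: Known and new bounds. The ranges of the parameters are given in the theorems.*

**Notation.** Let $\mathcal X$ be a measurable space in which points are measurable, and let $\mathbb C$ be a class of at least three measurable maps $\mathcal X\to\{-1,1\}$, with VC dimension $d$. An *adversary* assigns to each $x$ a set $\mathcal U(x)\subseteq\mathcal X$ containing $x$. It is *finite* if every $\mathcal U(x)$ is finite. The robust loss of $h$, and its robust risk under a distribution $P$ on labeled examples, are
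$$\ell(h;x,y)=\mathbb 1[\exists z\in\mathcal U(x):h(z)\ne y],\qquad R(h)=\mathbb E_{(x,y)\sim P}\,\ell(h;x,y).$$
A distribution or a finite sample is *realizable* if some member of $\mathbb C$ has zero robust loss on it. For a sample $S$ indexed by $[n]=\{1,\dots,n\}$, let $E_S(h)\subseteq[n]$ be the set of examples on which $h$ has loss one. For a sequence or set $I$ of indices, $S_I$ is the corresponding sequence of examples. As usual, in the upper bounds we assume that the random variables involved are measurable.

**Definition 1.** $\mathcal M^{\mathcal U}(\varepsilon,\delta)$ is the least $n$ for which some learner, possibly randomized, turns $n$ i.i.d. examples from any realizable $P$ into a classifier with $R(\hat h)\le\varepsilon$ with probability at least $1-\delta$. Requiring $\hat h\in\mathbb C$ defines $\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)$. Requiring $\hat h\in\mathbb C$ and $R(\hat h)\le\inf_{h\in\mathbb C}R(h)+\varepsilon$ for arbitrary $P$ defines $\mathcal M^{\mathcal U}_{\rm prop,ag}(\varepsilon,\delta)$.

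The projection number $k_p$ is recalled in Section 2. Our main result is the following.

**Theorem 2.** *For every class $\mathbb C$ the following are equivalent.*

1. *$\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)<\infty$ for all $\mathcal U$ and all $\varepsilon,\delta\in(0,1)$.*
2. *$\mathcal M^{\mathcal U}_{\rm prop,ag}(\varepsilon,\delta)<\infty$ for all $\mathcal U$ and all $\varepsilon,\delta\in(0,1)$.*
3. *$d<\infty$ and $k_p<\infty$.*

Earlier positive results on proper robust learning mostly restrict the adversary so that uniform convergence holds for the robust loss. This covers halfspaces with norm balls (Cullina, Bhagoji, and Mittal, 2018), perturbation sets of bounded size (Attias, Kontorovich, and Mansour, 2022), and margin classes of finite VC dimension (Ashtiani, Pathak, and Urner, 2020). Other works relax the loss or the benchmark (Bhattacharjee et al., 2023; Raman, Subedi, and Tewari, 2023). The former also gives a negative result for halfspaces whose distance from the origin is bounded. Our upper bounds make neither kind of concession.

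Helly-type parameters also control proper learning in distributed and online models (Kane et al., 2019; Hanneke, Livni, and Moran, 2021). The closest earlier use of the projection number that we know is by Hanneke et al. (2022), who obtain proper learners that withstand poisoning of the *training* set. Finally, Chernikov (2026) proved that every VC class has a proper compression scheme of bounded size. Since compression implies learning, Theorem 2 rules out a robust version of this result for every class with $k_p=\infty$.

**Structure of the paper and main contributions**

- Section 2 identifies the projection number with the size of the largest hollow star made of sets of points.
- Section 3 gives proper robust learners whose dependence on $d$, $\varepsilon$ and $\delta$ has no extra logarithms.
- Section 4 turns any large hollow star into a hard adversary and completes the proof of Theorem 2.
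- Section 5 finds arbitrarily large hollow stars in networks of any depth, by an argument that uses only their symmetry and piecewise linearity.

## 2. The projection number

We state the definition of Bousquet et al. (2020) in an equivalent form. Given a finite nonempty multiset $\mathbb C'\subseteq\mathbb C$ and $k\ge2$, call a labeled point $(z,y)$ *$k$-sure* if fewer than $|\mathbb C'|/k$ members of $\mathbb C'$ disagree with $y$ at $z$.

**Definition 3 (The projection number).** $k_p$ is the least integer $k\ge2$ such that, for every finite nonempty multiset $\mathbb C'\subseteq\mathbb C$, some $h\in\mathbb C$ is correct on all $k$-sure points. If there is no such integer, then $k_p=\infty$. When $k_p<\infty$, we write $\mathrm{Proj}(\mathbb C')$ for a fixed choice of such an $h$ with $k=k_p$.

A robust example prescribes one label on a whole set. This suggests replacing the points of a hollow star by sets. A *block* is a pair $(Z,y)$ with $\emptyset\ne Z\subseteq\mathcal X$, and $h$ is correct on it if $h\equiv y$ on $Z$.

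**Definition 4 (Hollow star of blocks).** Blocks $(Z_1,y_1),\dots,(Z_K,y_K)$ with pairwise disjoint sets form a *hollow star* if no member of $\mathbb C$ is correct on all of them, while for each $j$ some $h_j\in\mathbb C$ is correct on all but the $j$-th.

When $K\ge3$ and every $Z_j$ is a single point, these are the hollow star sets of Bousquet et al. (2020), whose largest size is the *hollow star number* $k_o$. Those authors also study the *dual Helly number* $k_w$, the least $k$ such that every set of labeled points inconsistent with $\mathbb C$ has an inconsistent subset of size at most $k$. They prove that $k_o\le k_p\le k_w$. They also prove that the three coincide if $\mathbb C$ is *closed*, meaning that every inconsistent set has a finite inconsistent subset.

The next lemma, proved in Appendix A, explains why the middle parameter is the relevant one here.

**Lemma 5.** *Every hollow star of blocks has size at most $k_p$. Conversely, if $k_p>k\ge2$, then there is a hollow star of more than $k$ blocks.*

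### 2.1 Some examples

The values of the parameters in the first two examples are from Bousquet et al. (2020).

**Example 1.** Halfspaces in $\mathbb R^p$ have $k_p=p+2$. Closed classes that are intersection-closed, maximum or extremal have $k_p\le d+1$. All such VC classes are therefore properly robustly learnable, whatever the shape of the perturbation sets.

**Example 2.** Singletons on $\mathbb N$ have $k_o=2$ and $k_p=\infty$. Thresholds on $[0,\infty)$ have $k_p=2$ and $k_w=\infty$. So Theorem 2 becomes false if $k_p$ is replaced by either $k_o$ or $k_w$.

**Example 3.** We have $k_p(\mathbb C_1\cup\mathbb C_2)\le k_p(\mathbb C_1)+k_p(\mathbb C_2)$. Indeed, if more than $k_p(\mathbb C_i)$ of the classifiers $h_j$ of a hollow star belonged to $\mathbb C_i$, their projection would be correct on every block. Decision stumps on $\mathbb R^p$ are a union of $2p$ classes of thresholds, so they have $k_p\le4p$.

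## 3. Upper bounds

In this section $d$ and $k=k_p$ are finite, $\mathcal U$ is arbitrary, and
$$D=\lceil 4dk\log_2(8k)\rceil .$$
Fix a map $\mathrm{RERM}$ that sends every realizable sample, including the empty one, to a member of $\mathbb C$ with zero robust loss on it. Our basic learner projects the vote of all subsamples.

> $\mathbb A(S)$
> 1. If $S$ is not realizable, return a fixed member of $\mathbb C$.
> 2. Let $h_T=\mathrm{RERM}(S_T)$ for every $T\subseteq[\,|S|\,]$.
> 3. Return the projection of the multiset of all $h_T$.

The analysis of Bousquet et al. (2020) applies a VC bound to the loss class. That step is unavailable here, because the robust loss class may have infinite VC dimension. A single voter may even lose on almost every new example.

Projection avoids this difficulty because it acts on individual perturbations. If the output loses on an example, then a $1/k$ fraction of the voters err on *one and the same* perturbation of it. We can therefore replace each lost example by one point and apply Sauer's lemma to $\mathbb C$ itself.

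**Lemma 6.** *For every realizable $P$ and every $m\ge0$, a sample $S\sim P^m$ satisfies $\mathbb E\,R(\mathbb A(S))\le D/(m+1)$.*

Voting over subsamples is bagging (see Larsen, 2023). The idea of applying a VC bound to the points where a random voter often errs comes from Aden-Ali et al. (2024), and a leave-one-out argument over random halves appears in Mathiasen, Qian, and Zhivotovskiy (2026).

For high confidence we use a second idea of Bousquet et al. (2020), from their analysis of stable compression. If the output can be obtained from a blindly chosen half of the sample, then the other half validates it.

> $\mathbb A_{\rm re}(S)$, with $n=|S|$
> 1. Draw $I$ uniformly from $[n]^{\lfloor n/2\rfloor}$, and let $h=\mathbb A(S_I)$.
> 2. If $|E_S(h)|\le4D$ or $S$ is not realizable, return $h$. Otherwise go to Step 1.

**Theorem 7.** *For every adversary, $\mathbb A_{\rm re}$ achieves*
$$\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)\le\left\lceil\frac{16}{\varepsilon}\max\left\{D,\ln\frac2\delta\right\}\right\rceil .$$

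In the agnostic case, set $B=D+\lceil\ln(2/\delta)\rceil$, suppose $n\ge16B$, and let $L=\lfloor\frac12\log_2(n/B)\rfloor$. For a sequence $I$ of indices, $I\setminus V$ denotes the subsequence of entries outside $V$.

> $\mathbb A_{\rm ag}(S)$
> 1. Let $g\in\mathbb C$ minimize $|E_S(g)|$, and let $V=E_S(g)$.
> 2. Draw $I$ uniformly from $[n]^{B2^L}$, and let $h=\mathbb A(S_{I\setminus V})$.
> 3. If $|E_S(h)\setminus V|\le4n2^{-L}$, return $h$. Otherwise go to Step 2.

**Theorem 8.** *For every adversary, $\mathbb A_{\rm ag}$ achieves*
$$\mathcal M^{\mathcal U}_{\rm prop,ag}(\varepsilon,\delta)=O\!\left(\frac{D+\log(1/\delta)}{\varepsilon^2}\right).$$

Passing to a largest realizable subsample is a standard reduction (David, Moran, and Yehudayoff, 2016), as is enumerating the possible inputs of a realizable learner (Hopkins et al., 2022). To avoid losing logarithms, we chain this enumeration over scales, in the spirit of Audibert and Bousquet (2007). The proofs for this section are in Appendix B.

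**Remark 9.** If $\mathrm{Proj}$ is replaced by the majority vote, the proofs of Lemma 6 and Theorem 7 apply to every VC class with $k=2$. They give $\mathcal M^{\mathcal U}(\varepsilon,\delta)=O((d+\log(1/\delta))/\varepsilon)$. We claim no novelty for this improper bound. We recall that a 2026 preprint of Montasser obtains an improper bound linear in $d$ by bagging, although nothing here relies on it.

## 4. Lower bounds

Without perturbations, a hollow star of size $k$ costs a factor $\log k$ only once $\varepsilon$ is polynomially small in $k$. An adversary removes this restriction.

**Theorem 10.** *Let $\mathbb C$ be any class. The following hold with an adversary that does not depend on $\varepsilon\le1/24$ or $\delta<1/7$.*

1. *If $16\le k_p<\infty$, then for some $\mathcal U$,*
$$\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)>\frac{\lfloor\log_4k_p\rfloor-1}{16\varepsilon}.$$
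2. *If $k_p=\infty$, then $\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)=\infty$ for some $\mathcal U$. If $k_o=\infty$, this adversary can be chosen finite.*

The proof, in Appendix C, places the hard instance of Montasser et al. (2019) inside an arbitrary hollow star. Suppose for simplicity that all blocks have the same label, and index them by the $m$-element subsets $A$ of $[2m]$. Let the perturbations of example $i$ be the union of the blocks $Z_A$ with $i\notin A$. Every half of the examples is then realizable. Yet every member of $\mathbb C$ errs on some block, and so loses on half of the examples. A proper learner must find out which half has no mass, which takes order $m$ observations.

For some classes the lower bound also scales with $d$.

**Theorem 11.** *For all $d\ge1$ and $k\ge16$ there are a class with VC dimension $d$ and $k_p=k$, and an adversary, such that $\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)>d(\lfloor\log_4k\rfloor-1)/(16\varepsilon)$ for all $\varepsilon\le1/24$ and $\delta<1/7$.*

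**Proof of Theorem 2.** Theorem 8 shows that (3) implies (2), and (2) clearly implies (1). Assume (1). The adversary $\mathcal U(x)=\{x\}$ gives ordinary PAC learning, so $d<\infty$ (Blumer et al., 1989). Theorem 10 gives $k_p<\infty$. ∎

On countable domains the hollow star number has a similar meaning.

**Corollary 12.**  *Let $\mathcal X$ be countable. Then $\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)$ is finite for all finite adversaries and all $\varepsilon,\delta$ if and only if $d<\infty$ and $k_o<\infty$.*

## 5. Neural networks need improper learners

By a *network class* we mean the set of all classifiers computed by one fully connected feedforward architecture, as the weights and biases vary, under these conditions:

- the input space is $\mathbb R^p$ with $p\ge2$;
- there are one or more hidden layers, all of ReLU units or all of threshold units;
- the first hidden layer has at least three units;
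- the output is the sign of an affine function of the last layer.

Such a class has finite VC dimension, nearly linear in the number of weights at fixed depth (Bartlett et al., 2019). By Remark 9, it is improperly learnable against every adversary with $O((d+\log(1/\delta))/\varepsilon)$ examples. A positive upper bound on the norms of the weights leaves the class unchanged, since the layers can be rescaled without affecting the sign.

**Theorem 13.** *Let $\mathbb C$ be a network class and let $\gamma>0$.*

1. *There is a finite adversary, with each $\mathcal U(x)$ inside the Euclidean ball of radius $\gamma$ around $x$, such that $\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)=\infty$ for all $\varepsilon\le1/24$ and $\delta<1/7$.*
2. *If $\mathcal U(x)$ is the $\ell_1$, $\ell_2$ or $\ell_\infty$ ball of radius $\gamma$ around $x$, then for fixed $\delta<1/4$ and $\varepsilon\to0$,*
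$$\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)=\Theta\!\left(\frac1\varepsilon\log\frac1\varepsilon\right),$$
*where the constants may depend on the architecture.*

To exhibit a hollow star, one must show that *no* network of the given architecture fits a certain data set. For deep networks this looks like a sharp lower bound on expressive power. We avoid proving one by an extremal argument that uses only three properties.

**Definition 14.** A class on $\mathbb R^p$ is *$M$-regular* if the following hold.

- (a) For each member there are $M$ affine functions whose signs, in $\{-,0,+\}$, determine its value at every point.
- (b) The class is invariant under dilations of the input and under rotations of the first two coordinates.
- (c) For some $0<r<r'$, some member equals $+1$ near the circle of radius $r$ and $-1$ near the circle of radius $r'$. Both circles are centered at the origin in the plane of the first two coordinates.

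Every network class is $M$-regular for some $M$ (Appendix D).

**Lemma 15.** *Let $\mathbb C$ be $M$-regular and let $\kappa\ge2$ be an integer. Say that $h$ fits $(z,y)$ if $h(z)=y$. There are $K$ distinct labeled points, with $\kappa<K\le8M\kappa$, such that no member of $\mathbb C$ fits them all, but any $K-1$ of them are fit by some member. In particular $k_o=\infty$. The same conclusion holds if "fits" instead means that $h\equiv y$ on a neighborhood of $z$.*

For intuition, put positive points on one circle and negative points on a larger one. Shrink the larger circle in small steps for as long as some member of the class fits the data, and then take one more step. The last successful classifier is piecewise linear, so it errs on only a small fraction of the new points. Its rotations are therefore nearly unanimous on every point of a data set that no member fits.

## 6. Remaining gaps and open questions

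Our bounds identify the properly learnable classes, but not the exact dependence on $k_p$. In the worst case, the coefficient of $1/\varepsilon$ lies between $d\log k_p$ and $dk_p\log k_p$, up to constants, and we do not know which end is closer to the truth. We have also made no attempt at computational efficiency.

Theorem 2 concerns all adversaries at once. It does not say which individual adversaries are hard for a class with $k_p=\infty$. For networks, the adversary behind the infinite gap is tailored to the architecture and is not convex. The logarithmic gap for norm balls is a coupon collector effect that also occurs without perturbations. It would be interesting to know whether, for $\ell_\infty$ balls and constant $\varepsilon$, the gap can grow polynomially with the size of the architecture. Networks with smooth activations also lie outside Lemma 15.

## Appendix A. Omitted proof of Section 2

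**Proof of Lemma 5.** Consider a hollow star of $K>k_p$ blocks. At every point of every block, at most one of $h_1,\dots,h_K$ is wrong, and $1<K/k_p$. Their projection is therefore correct on all blocks, a contradiction.

Conversely, suppose $k_p>k$. Choose a multiset $\mathbb C'$ such that no member of $\mathbb C$ is correct on all of its $k$-sure points. Group these points by the vector $(h(z))_{h\in\mathbb C'}$. This vector determines the sure label, so we obtain finitely many disjoint blocks.

On each block, fewer than $|\mathbb C'|/k$ members of $\mathbb C'$ err. Hence for any $k$ or fewer blocks, some member of $\mathbb C'$ is correct on all of them. Take an inclusion-minimal family of blocks on which no member of $\mathbb C$ is correct. It is a hollow star, and it has more than $k$ blocks. ∎

## Appendix B. Proofs of the upper bounds

We twice use the elementary inequality
$$\sum_{j\le a}\binom rj\le\theta^{-a}(1+\theta)^r\qquad(0<\theta\le1).\tag{1}$$

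**Proof of Lemma 6.** Fix a realizable sample $W=((x_i,y_i))_{i\le m+1}$, and write $W^{-i}$ for $W$ without its $i$-th example. Let $F$ be the set of $i$ such that $\mathbb A(W^{-i})$ has loss one on $(x_i,y_i)$, and let $r=|F|$. By exchangeability, it suffices to prove $r\le D$.

For each $i\in F$, fix a point $z_i\in\mathcal U(x_i)$ at which $\mathbb A(W^{-i})$ disagrees with $y_i$. For $T\subseteq[m+1]$, put
$$h_T=\mathrm{RERM}(W_T),\qquad G(T)=\{i\in F:h_T(z_i)\ne y_i\}.$$
Since $h_T$ has no robust loss on $W_T$, we have $G(T)\cap T=\emptyset$. From now on, let $T$ be uniformly random.

The voters of $\mathbb A(W^{-i})$ are exactly the $h_T$ with $i\notin T$. Their projection errs on $(z_i,y_i)$, so this point is not $k$-sure. Thus $\Pr(i\in G(T)\mid i\notin T)\ge1/k$ for each $i\in F$, and
$$\mathbb E|G(T)|\ge\frac r{2k}.$$

Let $\mathcal G$ be the family of possible values of $G(T)$. Each value is determined by the restriction of a member of $\mathbb C$ to the points $z_i$. Sauer's lemma gives $|\mathcal G|\le\sum_{j\le d}\binom rj$. Moreover,
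$$\mathbb E\,2^{|G(T)|}\le\sum_{G\in\mathcal G}2^{|G|}\Pr(G\cap T=\emptyset)=|\mathcal G|.$$
Jensen's inequality and (1) with $\theta=1/(8k)$ now yield
$$\frac r{2k}\le\log_2|\mathcal G|\le d\log_2(8k)+\frac r{4k}.$$
Hence $r\le4dk\log_2(8k)\le D$. ∎

**Proof of Theorem 7.** Given a realizable $S$, the sample $S_I$ is i.i.d. from the empirical distribution of $S$, which is realizable. By Lemma 6,
$$\mathbb E_I|E_S(\mathbb A(S_I))|\le\frac{nD}{\lfloor n/2\rfloor+1}\le2D.$$
By Markov's inequality, each draw is accepted with probability at least $1/2$. Consequently, the joint law of $S$ and the accepted $I$ is at most twice the law $Q$ under which $I$ is uniform and independent of $S$.

Under $Q$, condition on $I$ and $S_I$. This fixes $h=\mathbb A(S_I)$, and the examples whose indices do not occur in $I$, at least $n/2$ in number, remain i.i.d. from $P$. Suppose $R(h)>\varepsilon$. The expected number of losses on these examples exceeds $\varepsilon n/2\ge8D$. By a Chernoff bound, the probability of at most $4D$ losses is at most $e^{-\varepsilon n/16}$. The algorithm therefore fails with probability at most $2e^{-\varepsilon n/16}\le\delta$. ∎

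**Proof of Theorem 8.** We show that the excess risk is $O(\sqrt{B/n})$ with probability at least $1-\delta$. For $1\le t\le L$ let $m_t=B2^t$. Note that $m_L\le\sqrt{nB}$ and $n2^{-L}\le2\sqrt{nB}$.

*Accurate sequences.* Fix $S$, and hence $V$. Call $I\in[n]^{m_t}$ *accurate* if $h=\mathbb A(S_{I\setminus V})$ satisfies $|E_S(h)\setminus V|\le4n2^{-t}$.

Let $\pi=1-|V|/n$. If $\pi=0$, every sequence is accurate. Otherwise, for uniform $I$, the sequence $I\setminus V$ consists of $N\sim\mathrm{Bin}(m_t,\pi)$ independent uniform elements of $[n]\setminus V$. The examples with these indices are realized by $g$. Lemma 6 gives
$$\mathbb E|E_S(h)\setminus V|\le\pi nB\,\mathbb E\frac1{N+1}\le\frac{nB}{m_t+1}\le n2^{-t}.$$
So a uniform $I$ is accurate with probability at least $3/4$.

Since $h\in\mathbb C$, we have $|E_S(h)|\ge|V|$, and therefore $|V\setminus E_S(h)|\le|E_S(h)\setminus V|$. Every accurate sequence thus satisfies
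$$|E_S(h)\,\triangle\,V|\le8n2^{-t}.\tag{2}$$

*A chain leading to the output.* Let $h_0$ be a formal classifier whose loss is identically zero. It trivially satisfies (2) with $t=0$. For $t=1,\dots,L-1$ in turn, draw $I_t$ uniformly from the accurate sequences in $[n]^{m_t}$ that have at most $64B$ entries in $E_S(h_{t-1})\triangle V$. Put $h_t=\mathbb A(S_{I_t\setminus V})$.

By (2), a uniform sequence has at most $16B$ such entries in expectation. Hence at least half of all sequences meet both conditions. Finally, let $I_L$ be the sequence accepted by the algorithm, drawn independently of the others given $S$, and let $h_L$ be the output. For each $t\le L$, the law of $(S,I_1,\dots,I_t)$ is at most $2^t$ times the law $Q_t$ under which the sequences are uniform and everything is independent.

*Counting chains.* Given $S$ and $I_1,\dots,I_t$, a *code* is a tuple $(b_1,\dots,b_t)$ with $b_u\in\{0,1\}^{m_u}$. It defines classifiers $f_0=h_0,f_1,\dots,f_t$, where $f_u$ is the result of running $\mathbb A$ on the entries of $S_{I_u}$ at which $b_u=0$. The code is *admissible* if, for each $u\le\min\{t,L-1\}$, the vector $b_u$ differs in at most $64B$ places from the loss vector of $f_{u-1}$ on $S_{I_u}$. For the chain above, the code that marks the entries lying in $V$ is admissible, and it gives $f_u=h_u$.

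By (1) with $\theta=2^{-u}$, there are at most $2^{64Bu}e^{B}\le e^{46Bu}$ choices for $b_u$ when $u<L$. There are at most $2^{m_L}$ choices for $b_L$. Set
$$a_t=49Bt^2+m_L\mathbb 1[t=L].$$
The number of admissible codes of length $t$ is then at most
$$e^{a_t-3Bt^2}\le e^{a_t}\,4^{-t}\delta/2 .$$

*Validation.* Let $J$ be the set of indices occurring in $I_1,\dots,I_t$, so that $|J|\le2m_t$. Under $Q_t$, condition on these sequences and on $S_J$. This determines the admissible codes and their classifiers, and leaves the other examples i.i.d.

Fix an admissible code. Let $\varphi=\ell(f_t;\cdot)-\ell(f_{t-1};\cdot)$, and let $\varphi_i$ be its value on the $i$-th example. Put
$$v_t=24n2^{-t},\qquad \lambda=\min\{1/2,\sqrt{a_t/v_t}\}.$$
Since $e^{-s-s^2}\le1-s$ for $|s|\le1/2$, we have $\mathbb E\,e^{-\lambda\varphi-\lambda^2\varphi^2}\le e^{-\lambda\mathbb E\varphi}$. By Markov's inequality, except with probability at most $e^{-a_t}$,
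$$(n-|J|)\,\mathbb E\varphi\le\sum_{i\notin J}(\varphi_i+\lambda\varphi_i^2)+\frac{a_t}\lambda.\tag{3}$$
Take a union bound over admissible codes, pay the factor $2^t$ for the change of law, and sum over $t$. With probability at least $1-\delta/2$, inequality (3) then holds along the actual chain for every $t\le L$.

Along that chain, (2) gives $\sum_{i\le n}\varphi_i^2\le v_t$. Restoring the indices in $J$ costs at most $2|J|\le4m_t$. Therefore
$$n\big(R(h_t)-R(h_{t-1})\big)\le|E_S(h_t)|-|E_S(h_{t-1})|+4m_t+2\sqrt{v_ta_t}+2a_t .$$

*Summation.* We have
$$\sum_t m_t\le2m_L,\qquad \sum_t a_t\le49BL^3+m_L=O(m_L),$$
$$\sum_t\sqrt{v_ta_t}\le\sqrt{24nB}\Big(1+7\sum_{t\ge1}t2^{-t/2}\Big).$$
Telescoping, and using the accuracy of $I_L$, gives
$$nR(h_L)\le|E_S(h_L)|+O(\sqrt{nB})\le|V|+O(\sqrt{nB}).$$
Fix $f\in\mathbb C$ with $R(f)\le\inf_{h\in\mathbb C}R(h)+1/n$. By Hoeffding's inequality, $|V|\le|E_S(f)|\le nR(f)+\sqrt{nB}$ with probability at least $1-\delta/2$. This proves the theorem. ∎

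## Appendix C. Proofs of the lower bounds

**Proof of Theorem 10.** We first use a single hollow star.

*The construction.* Let $m\ge1$, and let $F$ be a finite set of points at which $\mathcal U$ has already been defined. Take a hollow star of at least $2(4^m+2m+1+|F|)$ blocks. Let $y$ be a label carried by at least half of them.

Assign a different block $Z_A$ with label $y$ to each $m$-element set $A\subseteq[2m]$. Let $h_A\in\mathbb C$ be correct on all blocks except $Z_A$. Let $Z^+$ be the union of the remaining blocks with label $y$, and let $Z^-$ be the union of the blocks with label $-y$. There are distinct points $x_0,\dots,x_{2m}\in Z^+\setminus F$. Define
$$\mathcal U(x_0)=Z^+,\qquad\mathcal U(x_i)=\{x_i\}\cup\bigcup_{A\not\ni i}Z_A\quad(1\le i\le2m).$$
If $Z^-\ne\emptyset$, we also require a point $x_-\in Z^-$ with $\mathcal U(x_-)=Z^-$. We explain below how to provide it.

Put $\lambda=8\varepsilon\le1/3$. Let $P_A$ give mass $\lambda/m$ to $(x_i,y)$ for each $i\in A$. The remaining mass goes to $(x_0,y)$, or is split equally between $(x_0,y)$ and $(x_-,-y)$ when $Z^-\neq\emptyset$. The classifier $h_A$ realizes $P_A$.

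*The loss of a proper classifier.* Every $h\in\mathbb C$ errs on some block. If it errs on $Z^+$ or $Z^-$, its risk under every $P_A$ is at least $(1-\lambda)/2\ge\lambda$, and we set $G(h)=[m]$. Otherwise it errs on some $Z_{A'}$. It then loses on every example in $G(h)=[2m]\setminus A'$. In both cases $|G(h)|=m$, and the risk of $h$ under $P_A$ is at least $\lambda|G(h)\cap A|/m$.

*Averaging over $A$.* Draw $A$ uniformly, and give a proper learner $n\le m/(2\lambda)$ examples from $P_A$. Let $I\subseteq[2m]$ be the set of indices it observes, so that $\mathbb E|I|\le n\lambda\le m/2$. Given the sample and the learner's randomness, $A$ is uniform among the $m$-element supersets of $I$. Every index therefore belongs to $A$ with conditional probability at least $(m-|I|)/(2m)$.

It follows that $\xi=|G(\hat h)\cap A|/m\in[0,1]$ has expectation at least $1/4$. Hence $\Pr(\xi>1/8)\ge1/7$. For some fixed $A$, the risk thus exceeds $\varepsilon$ with probability at least $1/7$. We conclude that
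$$\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)>\frac m{16\varepsilon}.\tag{4}$$

*Part 1.* Lemma 5 provides a hollow star of $k_p$ blocks. Take $F=\emptyset$ and $m=\lfloor\log_4k_p\rfloor-1$. The star is large enough, because $2(4^m+2m+1)\le4^{m+1}\le k_p$. Choose any $x_-\in Z^-$ if one is needed, and set $\mathcal U(x)=\{x\}$ at all other points.

*Part 2.* Take hollow stars whose sizes tend to infinity, and let $Z^-_s$ be the set $Z^-$ for the $s$-th of them. We carry out the construction for $m=1,2,\dots$, each time with a sufficiently large star and with $F$ the set of points used so far. Only the choice of $x_-$ needs care, and there are two cases.

- Suppose some finite set contains $Z^-_s$ for infinitely many $s$. Pass to a subsequence on which $Z^-_s$ is one fixed set. If this set is nonempty, choose $x_-$ and define $\mathcal U(x_-)$ once, at the start.
- Otherwise, for every finite $F$, all but finitely many $s$ satisfy $Z^-_s\not\subseteq F$. An unused $x_-$ is then available at every stage.

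Set $\mathcal U(x)=\{x\}$ elsewhere. Now (4) holds for every $m$ with the same adversary. If $k_o=\infty$, we can use stars whose blocks are single points, and then every $\mathcal U(x)$ is finite. ∎

**Proof of Theorem 11.** On $[d]\times[k]$, take all classifiers with exactly one positive point in each of the $d$ rows. The VC dimension is $d$. An all-negative row is a hollow star, so $k_p\ge k$. Given a multiset of classifiers, choose in each row a point with the most positive votes. It receives at least a $1/k$ fraction of the votes, so the resulting classifier is correct on all $k$-sure points. Thus $k_p=k$.

Apply the preceding construction in each row with $m=\lfloor\log_4k\rfloor-1$. Draw the sets $A$ independently for the different rows, and average the $d$ distributions. The risk is at least $\lambda\bar\xi$, where $\bar\xi$ is the average of the variables $\xi$ of the rows. If $n\le dm/(2\lambda)$, each row has $\mathbb E|I|\le m/2$, and so $\mathbb E\bar\xi\ge1/4$. The proof finishes as before. ∎

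**Proof of Corollary 12.** Necessity follows from ordinary PAC lower bounds and Theorem 10.

For sufficiency, identify $\mathcal X$ with a subset of $\mathbb N$, and let $\overline{\mathbb C}$ be the pointwise closure of $\mathbb C$. It has the same restrictions to finite sets, and hence the same $d$ and $k_o$. By compactness it is closed in the sense of Section 2, so its projection number is $k_o$. Theorem 7 gives $g\in\overline{\mathbb C}$ with $R(g)\le\varepsilon/2$, with probability at least $1-\delta/2$.

Draw $\lceil(2/\varepsilon)\ln(2/\delta)\rceil$ further examples, and let $N$ be the largest element of their perturbation sets. With probability at least $1-\delta/2$, we have $P(\max\mathcal U(x)>N)\le\varepsilon/2$. On both events, any $h\in\mathbb C$ that agrees with $g$ up to $N$ has $R(h)\le\varepsilon$. ∎

## Appendix D. Proofs for Section 5

**Network classes are regular.** For (a), go through the units in order. Once the signs of all earlier pre-activations are fixed, the next pre-activation is affine in the input. Collect one affine function for each unit, including the output, and each possible pattern of earlier signs. Their number depends only on the architecture, and their signs determine the output.

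Property (b) holds because a linear change of the input can be absorbed into the first layer.

For (c), let $u_1,u_2,u_3$ be unit vectors at mutual angles $2\pi/3$ in the plane of the first two coordinates, and let $\sigma$ be the activation. Consider
$$s(x)=\sum_{j=1}^3\sigma(\langle u_j,x\rangle-1).$$
It vanishes near the circle of radius $1/2$. It is at least $1$ near the circle of radius $5$, because $\max_j\langle u_j,x\rangle\ge\|x\|/2$ in the plane. One unit in each later layer can carry this distinction to the output.

**Proof of Lemma 15.** The argument is the same for both meanings of "fits". Let $N=4M\kappa$, and let $e_1,\dots,e_N$ be equally spaced unit vectors in the plane. Choose radii $r=r_0<r_1<\dots<r_q=r'$ with $r_{t-1}/r_t\ge\cos(\pi/N)$.

*A line in the plane meets at most two of the $N$ segments $[r_{t-1}e_j,r_te_j]$.* This is clear for a line through the origin. Otherwise, let the line have distance $s>0$ from the origin. Measure angles from the direction of its closest point to the origin. The line meets a segment at angle $\beta$ only if $|\beta|<\pi/2$ and $\cos\beta\in[s/r_t,s/r_{t-1}]$.

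Suppose this happens for two angles $0\le\beta_1<\beta_2$. They differ by at least $2\pi/N$, so
$$\cos\frac\pi N\le\frac{r_{t-1}}{r_t}\le\frac{\cos\beta_2}{\cos\beta_1}\le\cos(\beta_2-\beta_1)\le\cos\frac{2\pi}N,$$
which is impossible. By symmetry, at most one negative angle occurs as well.

*The extremal data set.* Define
$$\Sigma_t=\{(r_0e_j,+1):j\le N\}\cup\{(r_te_j,-1):j\le N\}.$$
Some member of $\mathbb C$ fits $\Sigma_q$ by (c), and none fits $\Sigma_0$. Let $t\ge1$ be the least index such that some $h\in\mathbb C$ fits $\Sigma_t$.

Consider the $M$ affine functions associated with $h$. Call $j$ *crossed* if one of them has a zero on $[r_{t-1}e_j,r_te_j]$ without vanishing on the whole plane. At most $2M$ indices are crossed.

Suppose $j$ is not crossed. For all sufficiently small $u\in\mathbb R^p$, each of the $M$ functions has the same sign at $r_{t-1}e_j+u$ as at $r_te_j+u$. For a function with no zero on the segment, this follows from continuity. For a function that vanishes on the plane, the two values are equal. Hence $h$ fits $(r_{t-1}e_j,-1)$.

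So $h$ fits all the positive points of $\Sigma_{t-1}$, and all but at most $2M$ of its negative points. Since $N>2M$, this also shows that $t\ge2$. In particular, the points of $\Sigma_{t-1}$ are distinct.

*Rotating.* By (b), the $N$ rotations of $h$ through multiples of $2\pi/N$ belong to $\mathbb C$. Each point of $\Sigma_{t-1}$ is fit by all but at most $2M$ of them. As $2M\kappa<N$, any $\kappa$ points of $\Sigma_{t-1}$ are fit by a common rotation. On the other hand, no member fits all of $\Sigma_{t-1}$. An inclusion-minimal subset that no member fits therefore has size $K$ with $\kappa<K\le2N=8M\kappa$. ∎

**Proof of Theorem 13.** *Part 1.* Lemma 15 gives hollow star sets of unbounded size. By dilation invariance, we may take each of them to have diameter at most $\gamma$. In the proof of Theorem 10, every nontrivial set $\mathcal U(x)$ lies in a single star and contains $x$. This proves the claim.

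*Part 2, upper bound.* The robust loss is a semialgebraic function of the weights and the example, by quantifier elimination over the reals. The loss class therefore has finite VC dimension (Goldberg and Jerrum, 1995). By Blumer et al. (1989), $\mathrm{RERM}$ needs $O(\varepsilon^{-1}\log(1/(\varepsilon\delta)))$ examples, with a constant depending on the architecture.

*Part 2, lower bound.* Suppose $\varepsilon\le1/(64M)$. Apply the neighborhood version of Lemma 15 with $\kappa=\lfloor1/(16M\varepsilon)\rfloor\ge4$, so that $\kappa<K\le1/(2\varepsilon)$. Number the labeled points $1,\dots,K$. After a sufficiently large dilation, for each $i$ some member of $\mathbb C$ has zero robust loss on all of them except the $i$-th. No member has zero loss on all $K$, since it would then fit them all.

Draw $i^*$ uniformly from $\{2,\dots,K\}$. Give mass zero to example $i^*$, and mass $2\varepsilon$ to every other example in this range. Give the remaining mass, which is at least $4\varepsilon$, to example $1$. This distribution is realizable. A proper output has risk at most $\varepsilon$ only if the set of examples it loses on is exactly $\{i^*\}$.

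Let $X$ count the indices in $\{2,\dots,K\}\setminus\{i^*\}$ that are absent from a sample of size $n$. Suppose
$$n\le\frac1{4\varepsilon}\ln\frac{\kappa-1}2 .$$
Then, given $i^*$,
$$\mathbb EX=(K-2)(1-2\varepsilon)^n\ge(\kappa-1)e^{-4\varepsilon n}\ge2.$$
The absence events are pairwise negatively correlated, so $\mathrm{Var}\,X\le\mathbb EX$. Chebyshev's inequality gives $\Pr(X\ge1)\ge1/2$.

Given the sample, $i^*$ is uniform among the absent indices in $\{2,\dots,K\}$. When $X\ge1$ there are at least two of these, and the learner succeeds with conditional probability at most $1/2$. It therefore fails with probability at least $1/4$ for some fixed $i^*$. Hence
$$\mathcal M^{\mathcal U}_{\rm prop}(\varepsilon,\delta)>\frac1{4\varepsilon}\ln\frac{\kappa-1}2=\Omega\!\left(\frac1\varepsilon\log\frac1\varepsilon\right).\qquad∎$$
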